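\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\st}{\star}
\newcommand{\sh}{\sharp}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
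\DeclareMathOperator{\ev}{ev}

\begin{document}

\title{The complete set of no spillover updates of structured matrix pencils and polynomials with nonsingular leading coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Adhikari, Datta, Ganai and Karow constructed a family of structure preserving updates of a matrix pencil which change one deflating pair and retain an unknown complementary pair. We determine all such updates, for $(\st,\ep_1,\ep_2)$-structured $n\times n$ matrix polynomials of any degree $d$ with nonsingular leading coefficient. The two pairs are assumed to be orthogonal, which is weaker than the usual separation of their spectra, and the parametrization uses only the polynomial and the $p$-dimensional pair to be changed. For pencils we obtain a solvability criterion and all solutions for an arbitrary aimed pair. For generic polynomials, in every class that allows simple nonzero eigenvalues, we find the exact dimension of the space of updates for all $n$, $d$ and $p$. For generic quadratic models this gives the exact range of $p<n$ in which the known updates of rank at most $p$ are, up to scaling, the only ones. The range contains all $p\le n-1-\sqrt{2n}$. For generic models with $d\ge3$ and $p\le n-2$, the only structured no spillover update is multiplication by a scalar.\par}

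\medskip\noindent{\bf Keywords.} Model updating, no spillover, structured matrix polynomial, invariant pair, inverse eigenvalue problem

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 65F18, 93B55

\section{Introduction}

A finite element model $M\ddot x+D\dot x+Kx=0$ of a vibrating structure usually disagrees with measurements in a few eigenpairs. In model updating with no spillover one corrects these eigenpairs, keeps the symmetries of the coefficients, and leaves all other eigenpairs unchanged, although they have not been computed. Undamped models lead to matrix pencils, damped models to quadratic matrix polynomials, and higher order systems to polynomials of higher degree. Many families of such updates are known. This paper asks which updates exist altogether.

Let $\st\in\{*,T\}$ and $\ep_1,\ep_2\in\{-1,1\}$. A polynomial $P(\lam)=\sum_{j=0}^d\lam^jA_j\in\C^{n\times n}[\lam]$, $d\ge1$, has $(\st,\ep_1,\ep_2)$-structure if
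\[
A_j^\st=\ep_1A_j\quad(j\text{ odd}),\qquad A_j^\st=\ep_2A_j\quad(j\text{ even}).
\]
The usual names are listed below.
\begin{center}
\begin{tabular}{c|llll}
$(\ep_1,\ep_2)$ & $(1,1)$ & $(-1,1)$ & $(1,-1)$ & $(-1,-1)$\\ \hline
$\st=T$ & symmetric & $T$-even & $T$-odd & skew-symmetric\\
$\st=*$ & Hermitian & $*$-even & $*$-odd & skew-Hermitian
\end{tabular}
\end{center}
The polynomials of degree at most $d$ with a given structure form a vector space $\PP$ over $\K$, where $\K=\C$ if $\st=T$ and $\K=\R$ if $\st=*$.

For $(X,\Lam)\in\C^{n\times q}\times\C^{q\times q}$ and a polynomial $B(\lam)=\sum_j\lam^jB_j$ with $n$ columns, put
\[
B(X,\Lam)=\sum_jB_jX\Lam^j,\qquad
O_l(X,\Lam)=\begin{bmatrix}X\\ \vdots\\ X\Lam^{l-1}\end{bmatrix}.
\]
We call $(X,\Lam)$ an \emph{invariant pair} of $P$ if $P(X,\Lam)=0$ and $\rank O_d(X,\Lam)=q$. Two invariant pairs are \emph{complementary} if $[O_d(X_1,\Lam_1)\ \ O_d(X_2,\Lam_2)]$ is square and nonsingular. For $d=1$ these are the deflating pairs of \cite{ADGK}.

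Let $P\in\PP$ be regular, with complementary invariant pairs $(X_c,\Lam_c)$ of size $p$ and $(X_f,\Lam_f)$ of size $k=dn-p\ge1$. As in \cite{ADGK}, we call them the \emph{change} pair and the \emph{fixed} pair. Only $P$ and the change pair are known.

\medskip
{\bf (P1) (all no spillover updates)} Describe the space
\[
\cV=\{\widetilde P\in\PP:\ \widetilde P(X_f,\Lam_f)=0\}.
\]

{\bf (P2) (updates with an aimed pair)} Given $(X_a,\Lam_a)$ of size $p$, find all $\widetilde P\in\PP$ that have $(X_a,\Lam_a)$ and $(X_f,\Lam_f)$ as complementary invariant pairs.

\medskip
Since $P\in\cV$, the space $\cV$ is also the set of admissible perturbations $\widetilde P-P$.

Our starting point is the main theorem of Adhikari, Datta, Ganai and Karow \cite[Theorem 5.1]{ADGK}. For a pencil $\lam M+K$ it assumes
\[
(a)\ \ \sigma(\Lam_c)\cap\sigma(\ep_1\ep_2\Lam_f^\st)=\emptyset,\qquad
(b)\ \ X_c^\st MX_c\text{ is nonsingular},
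\]
and produces a family of solutions of (P2) with $X_a=X_c$. A change of basis gives the case where $X_a$ and $X_c$ have the same range. The same paper records the complete description of the quadratic solution set as an open problem, with reference to \cite{KuoDatta}. The closest other results known to us are the following.

\begin{itemize}
\item Mao and Dai \cite{MaoDai} treat real symmetric pencils with definite coefficients. Ganai and Adhikari \cite{GA1} treat structured matrices, which corresponds to pencils with $M$ held fixed.

\item For quadratic polynomials, low rank no spillover updates are constructed in \cite{CLX,CCL,KuoDatta} for the real symmetric structure and in \cite{GA2} for further symmetries. For real symmetric models with positive definite $M$ and $K$, Chu, Chu and Lin \cite{CCL} also derive solvability conditions, among them that $X_a$ and $X_c$ have the same range. Zhao, Wang and Ma \cite{ZWM} give sufficient conditions for palindromic models.

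\item Cai, Kuo, Lin and Xu \cite{CKLX} solve the real symmetric quadratic inverse problem with $k$ prescribed eigenpairs. For generic eigendata they find a threshold at $k=n+(1+\sqrt{1+8n})/2$, beyond which there is no regular solution. When $p\ll n$, the fixed pair of an actual model is therefore not generic in this sense. Inverse problems of higher degree with explicitly given eigenpairs are studied in \cite{BM,RK}.

\item Zhao, Yuan and Liu \cite{ZYL} express a $(\st,\ep_1,\ep_2)$-structured polynomial of any degree through a full standard pair and a parameter matrix. This requires all the spectral data.
\end{itemize}

We prove the following results.
\begin{enumerate}
\item Theorem \ref{thm:main} solves (P1) for every degree and each of the eight structures, by a bijective linear parametrization built from $P$ and $(X_c,\Lam_c)$. Condition $(a)$ is weakened to orthogonality of the two pairs, and $(b)$ turns out to be automatic. Multiple and defective eigenvalues are allowed, and $X_c$ may have any rank.

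\item Theorem \ref{thm:generic} gives $\dim\cV$ for generic $P$ and all $n,d,p$, when the fixed spectrum is closed under the spectral symmetry. It covers every class $\PP$ that contains a polynomial with $dn$ distinct nonzero eigenvalues.

\item For pencils with orthogonal pairs, Theorem \ref{thm:pencil} solves (P2) for an arbitrary aimed pair and decides when a regular solution exists.

\item In the generic setting of item 2, Theorem \ref{thm:quad} decides for which $p<n$ the low rank quadratic updates are complete. Theorem \ref{thm:rigid} shows that $\cV=\K P$ if $d\ge3$ and $p\le n-2$. Thus structured no spillover updating of a few eigenvalues is generically impossible beyond degree two.
\end{enumerate}

Sections \ref{sec:pairs} and \ref{sec:struct} collect the facts we need on invariant pairs and structured polynomials. Section \ref{sec:main} contains the parametrization and Section \ref{sec:generic} the dimension formula. Section \ref{sec:special} treats the individual degrees and gives examples.

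\medskip\noindent{\bf Notation.} We put $\eta=\ep_1\ep_2$ and write $\sigma(\Lam)$ for the spectrum of $\Lam$. Rational matrices are expanded in Laurent series at infinity. The highest power of $\lam$ in $F$ is $\deg F$, with $\deg0=-\infty$, and $[F]_-$ is the strictly proper part of $F$. A square $F$ is \emph{biproper} if $F(\infty)$ is finite and nonsingular. We set
\[
F^\sh(\lam)=F(\eta\lam^\st)^\st,\qquad F^{-\sh}=(F^\sh)^{-1}.
\]
Then $(FG)^\sh=G^\sh F^\sh$ and $F^{\sh\sh}=F$. We call $F$ \emph{structured} if $F^\sh=\ep_2F$. For polynomials this is the $(\st,\ep_1,\ep_2)$-structure. Dimensions of spaces of structured matrices, and of their images under linear maps, are taken over $\K$.

\section{Invariant pairs and annihilators}\label{sec:pairs}

The material of this section is standard \cite{GLR,Kailath}. We use the language of Fuhrmann's rational models \cite{Fuh1}.

Suppose that a regular polynomial $P$ of degree at most $d$ has complementary invariant pairs. With $X=[X_1\ X_2]$ and $\Lam=\diag(\Lam_1,\Lam_2)$ we have
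\begin{equation}\label{eq:coeff}
[A_0\ \cdots\ A_{d-1}]=-A_dX\Lam^d\,O_d(X,\Lam)^{-1}.
\end{equation}
So $A_d$ is a left factor of $P$ and must be nonsingular. Moreover, $\Lam$ is similar to the companion matrix of $A_d^{-1}P$. In particular, a nonsingular leading coefficient is already implicit in the setting of \cite{ADGK}.

The strictly proper rational $n$-vectors form a $\C[\lam]$-module under $f\cdot h=[fh]_-$. For a pair $(X,\Lam)$ and a regular $B\in\C^{n\times n}[\lam]$ consider the submodules
\[
\cR(X,\Lam)=\{X(\lam I-\Lam)^{-1}\xi:\xi\in\C^q\},\qquad
\cR(B)=\{h: Bh\text{ is a polynomial}\}.
\]
The first $l$ Laurent coefficients of $X(\lam I-\Lam)^{-1}\xi$ form the vector $O_l(X,\Lam)\xi$. If some $O_l(X,\Lam)$ has rank $q$, then $\cR(X,\Lam)$ has dimension $q$, and $\lam$ acts on it by $\xi\mapsto\Lam\xi$.

\begin{proposition}\label{prop:models}
Let $C$ be a polynomial with $n$ columns and let $B\in\C^{n\times n}[\lam]$ be regular.
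\begin{itemize}
\item[(i)] $C(X,\Lam)=0$ if and only if $Ch$ is a polynomial for all $h\in\cR(X,\Lam)$.
\item[(ii)] The map $v\mapsto[B^{-1}v]_-$ induces a module isomorphism $\C[\lam]^n/B\,\C[\lam]^n\to\cR(B)$, and $\dim_\C\cR(B)=\deg\det B$. The vector $Ch$ is a polynomial for all $h\in\cR(B)$ if and only if $CB^{-1}$ is a polynomial.
\item[(iii)] If $A_d$ is nonsingular, two invariant pairs of $P$ are complementary if and only if $\cR(P)=\cR(X_1,\Lam_1)\oplus\cR(X_2,\Lam_2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from $[CX(\lam I-\Lam)^{-1}]_-=C(X,\Lam)(\lam I-\Lam)^{-1}$. The map in (ii) has kernel $B\,\C[\lam]^n$, and it is onto because $h=B^{-1}(Bh)$. The Smith form gives the dimension. Also, $C[B^{-1}v]_-$ is a polynomial exactly when $CB^{-1}v$ is. For (iii), if the first $d$ Laurent coefficients of $h\in\cR(P)$ vanish, then $Ph$ is a strictly proper polynomial, so $h=0$. Hence these coefficients identify $\cR(P)$ with $\C^{dn}$.
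\end{proof}

A polynomial $N\in\C^{n\times n}[\lam]$ is \emph{row reduced} with row degrees $\mu_1,\dots,\mu_n$ if $\diag(\lam^{-\mu_i})N$ is biproper. We call a row reduced $N$ with $\cR(N)=\cR(X,\Lam)$ an \emph{annihilator} of $(X,\Lam)$. Its row degrees are the observability indices of the pair.

\begin{proposition}\label{prop:ann}
Suppose that $O_l(X,\Lam)$ has rank $q$. Then $(X,\Lam)$ has an annihilator. Every annihilator $N$ satisfies $0\le\mu_i\le l$ and $\sum_i\mu_i=q$, and $\det N$ is a constant multiple of $\det(\lam I-\Lam)$. A polynomial $C$ satisfies $C(X,\Lam)=0$ if and only if $CN^{-1}$ is a polynomial.
\end{proposition}

\begin{proof}
The map $v\mapsto v(X,\Lam)$ from polynomial rows to $\C^{1\times q}$ is a surjective module homomorphism if $\lam$ acts on $\C^{1\times q}$ as $\Lam$. Its kernel is free of rank $n$ and has a row reduced basis $N$. As $N$ and $\lam I-\Lam$ present isomorphic modules, their determinants agree up to a constant. So the inclusion $\cR(X,\Lam)\subseteq\cR(N)$ is an equality.

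The divisibility statement follows from Proposition \ref{prop:models}. It shows that two annihilators differ by a unimodular left factor. Finally, the rank assumption gives a monic $n\times n$ polynomial $C$ of degree $l$ with $C(X,\Lam)=0$. The $i$th column of $CN^{-1}$ is a nonzero polynomial of degree at most $l-\mu_i$, so $\mu_i\le l$.
\end{proof}

\section{Structured matrix polynomials}\label{sec:struct}

Let $P\in\PP$ be regular with complementary invariant pairs $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$. Write $\cR_c$ and $\cR_f$ for the corresponding submodules of $\cR(P)$. For $g,h\in\cR(P)$ let $\langle g,h\rangle$ be the coefficient of $\lam^{-1}$ in $\eta\,g^\sh Ph$; compare \cite{Fuh2}. For $r,s\in\{c,f\}$, the matrix of this form on $\cR_r\times\cR_s$ is the Gramian
\[
G_{rs}=\sum_{i,j\ge0,\ i+j<d}\eta^i\,(X_r\Lam_r^i)^\st A_{i+j+1}X_s\Lam_s^j .
\]
For a pencil $\lam M+K$ it equals $X_r^\st MX_s$. We call the two pairs \emph{orthogonal} if $G_{fc}=0$.

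\begin{proposition}\label{prop:gram}
The form is nondegenerate and $G_{rs}^\st=\ep_1G_{sr}$. Condition $(a)$ implies that the pairs are orthogonal. If they are orthogonal, then $G_{cc}$ and $G_{ff}$ are nonsingular.
\end{proposition}

\begin{proof}
The row $g^\sh P=\ep_2(Pg)^\sh$ is a polynomial. So for $h=[P^{-1}v]_-$ the number $\langle g,h\rangle$ is the coefficient of $\lam^{-1}$ in $\eta g^\sh v$. If it vanishes for all polynomial $v$, then $g=0$. The symmetry follows from $(g^\sh Ph)^\sh=\ep_2h^\sh Pg$.

Let $g\in\cR_f$ and $h\in\cR_c$. The finite poles of $g^\sh(Ph)=(g^\sh P)h$ lie both in $\sigma(\eta\Lam_f^\st)$ and in $\sigma(\Lam_c)$. Under $(a)$ this function is a polynomial, so $\langle g,h\rangle=0$. For orthogonal pairs, $\diag(G_{cc},G_{ff})$ is the matrix of a nondegenerate form.
\end{proof}

Let $N$ be an annihilator of the change pair, with row degrees $\mu_1,\dots,\mu_n$. Define
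\begin{equation}\label{eq:UTheta}
U=PN^{-1},\qquad \Theta=\ep_2NP^{-1}N^\sh .
\end{equation}
By Proposition \ref{prop:ann}, $U$ is a polynomial. We have
\begin{equation}\label{eq:fact}
P=UN=\ep_2N^\sh U^\sh=U\Theta U^\sh,\qquad \Theta=NU^{-\sh}.
\end{equation}
Let $\cD$ be the space of structured rational $n\times n$ matrices $\Psi$ with
\begin{equation}\label{eq:deg}
\deg\Psi_{ij}\le\mu_i+\mu_j-d\qquad\text{for all }i,j.
\end{equation}
The next proposition explains why the fixed pair need not be known.

\begin{proposition}\label{prop:U}
Suppose that the two pairs are orthogonal.
\begin{itemize}
\item[(i)] $U^\sh$ is an annihilator of $(X_f,\Lam_f)$.
\item[(ii)] A rational matrix $U\Psi U^\sh$ is structured and of degree at most $d$ if and only if $\Psi\in\cD$. In particular, $\Theta\in\cD$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\lam^{-d}P$ is biproper, $U=U_\infty\diag(\lam^{d-\mu_i})$ with $U_\infty$ biproper. This gives (ii). It also shows that $U^\sh$ is row reduced and that $\dim_\C\cR(U^\sh)=k$.

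By (\ref{eq:fact}), $\cR(U^\sh)\subseteq\cR(P)$. For $g\in\cR(U^\sh)$ and $h\in\cR_c$, the function $g^\sh Ph=(U^\sh g)^\sh(Nh)$ is a polynomial. Thus both $\cR(U^\sh)$ and $\cR_f$ lie in the orthogonal complement of $\cR_c$. All three spaces have dimension $k$, so they coincide.
\end{proof}

\section{All updates for polynomials with symmetry}\label{sec:main}

We now solve (P1). Choose a minimal realization
\begin{equation}\label{eq:real}
[\Theta]_-=Y(\lam I-\Omega)^{-1}Z,
\end{equation}
and define three $\K$-vector spaces.
\begin{itemize}
\item $\cS$ consists of the polynomials in $\cD$. Thus $S_{ij}=0$ for $S\in\cS$ whenever $\mu_i+\mu_j<d$.
\item $\cG$ consists of the constant matrices $\Gamma$ with
\begin{equation}\label{eq:Gamma}
\Gamma^\st=\ep_1\Gamma,\qquad \Omega\Gamma=\eta\,\Gamma\Omega^\st,\qquad
(Y\Omega^l\Gamma Y^\st)_{ij}=0\ \text{ for }\ 0\le l\le d-2-\mu_i-\mu_j .
\end{equation}
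\item $\cF$ consists of the scalar polynomials $f=f^\sh$ with $\deg f<k$ and $[f\Theta]_-\in\cD$. It contains $\K$.
\end{itemize}
All these objects are defined in terms of $P$ and $(X_c,\Lam_c)$.

\begin{theorem}\label{thm:main}
Let $P\in\PP$ be regular, and let $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$ be complementary and orthogonal invariant pairs of $P$. Then $\widetilde P\in\cV$ if and only if
\begin{equation}\label{eq:all}
\widetilde P=U\big(S+Y(\lam I-\Omega)^{-1}\Gamma Y^\st\big)U^\sh,\qquad S\in\cS,\quad\Gamma\in\cG .
\end{equation}
If $\Lam_f$ is nonderogatory, this is equivalent to
\begin{equation}\label{eq:allf}
\widetilde P=U\big(S+[f\Theta]_-\big)U^\sh,\qquad S\in\cS,\quad f\in\cF .
\end{equation}
In both formulas the parameters are uniquely determined by $\widetilde P$.
\end{theorem}

\begin{proof}
Write $\widetilde P=U\Psi U^\sh$. By Propositions \ref{prop:ann} and \ref{prop:U}, $\widetilde P\in\cV$ if and only if $\Psi\in\cD$ and $U\Psi$ is a polynomial. A matrix lies in $\cD$ exactly when its polynomial part and its strictly proper part do. So the polynomial part of $\Psi$ is an arbitrary element of $\cS$, and it remains to find the strictly proper $\Psi\in\cD$ with $U\Psi$ polynomial. For these, $\Psi U^\sh=\ep_2(U\Psi)^\sh$ is a polynomial too.

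Let $\cH$ be the set of all strictly proper $\Psi$ for which $U\Psi$ and $\Psi U^\sh$ are polynomials. Each $\Psi\in\cH$ defines a module homomorphism
\[
\phi_\Psi:\ \C[\lam]^n/U^\sh\C[\lam]^n\to\cR(U),\qquad v\mapsto[\Psi v]_- .
\]
By (\ref{eq:fact}), $[\Theta]_-\in\cH$. Call its homomorphism $\phi$. If $\Theta v=NU^{-\sh}v$ is a polynomial, then
\[
[U^{-\sh}v]_-\in\cR(N)\cap\cR(U^\sh)=\cR_c\cap\cR_f=\{0\}.
\]
So $\phi$ is injective. Both modules have dimension $k$, and hence $\phi$ is an isomorphism. For $v=\sum_j\lam^jv_j$ we have
\[
\phi(v)=Y(\lam I-\Omega)^{-1}\sum_j\Omega^jZv_j .
\]
As (\ref{eq:real}) is minimal, $\cR(U)=\cR(Y,\Omega)$ and $\lam$ acts on this module as $\Omega$. The domain of $\phi$ is isomorphic to $\cR_f$, so $\Omega$ is similar to $\Lam_f$.

For $\Psi\in\cH$, the endomorphism $\phi_\Psi\phi^{-1}$ is given by a matrix $H$ that commutes with $\Omega$. Taking constant $v$ yields
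\begin{equation}\label{eq:H}
\Psi=Y(\lam I-\Omega)^{-1}HZ .
\end{equation}
Conversely, let $H$ commute with $\Omega$ and define $\Psi$ by (\ref{eq:H}). Then $[\Psi v]_-=Y(\lam I-\Omega)^{-1}H\sum_j\Omega^jZv_j$. This lies in $\cR(U)$ and vanishes whenever $\phi(v)$ does. Hence $\Psi\in\cH$, and $\Psi$ determines $H$.

Next we impose the structure. Since $[\Theta]_-$ is structured, $\ep_1Z^\st(\lam I-\eta\Omega^\st)^{-1}Y^\st$ is a second minimal realization of it. Minimal realizations are similar \cite{Kailath}, so there is a nonsingular $\Gamma_0$ with $Z=\Gamma_0Y^\st$ and $\Omega\Gamma_0=\eta\Gamma_0\Omega^\st$. With $\Gamma=H\Gamma_0$, the elements of $\cH$ are thus parametrized bijectively as
\[
\Psi_\Gamma=Y(\lam I-\Omega)^{-1}\Gamma Y^\st,\qquad \Omega\Gamma=\eta\Gamma\Omega^\st .
\]
The matrix $\Gamma^\st$ solves the same equation, and $\Psi_\Gamma^\sh=\eta\Psi_{\Gamma^\st}$. Therefore $\Psi_\Gamma$ is structured if and only if $\Gamma^\st=\ep_1\Gamma$. The coefficient of $\lam^{-l-1}$ in $\Psi_\Gamma$ is $Y\Omega^l\Gamma Y^\st$, so (\ref{eq:deg}) is the last condition in (\ref{eq:Gamma}). This proves (\ref{eq:all}).

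If $\Lam_f$ is nonderogatory, then $H=f(\Omega)$ for a unique $f$ of degree less than $k$, and (\ref{eq:H}) reads $\Psi=[f\Theta]_-$. Since $\Psi^\sh=\ep_2[f^\sh\Theta]_-$, this matrix is structured if and only if $f=f^\sh$.
\end{proof}

\begin{remark}\label{rem:main}
\begin{itemize}
\item[(i)] If the aimed pair is complementary to the fixed pair, the solutions of (P2) are obtained by imposing the linear equation $\widetilde P(X_a,\Lam_a)=0$ on $(S,\Gamma)$.
\item[(ii)] The realization (\ref{eq:real}) needs no eigenvalue computation, but it has the large order $k$. It is not needed for the updates
\begin{equation}\label{eq:basic}
\widetilde P=cP+USU^\sh,\qquad c\in\K,\quad S\in\cS,
\end{equation}
which we call \emph{basic}. They form a subspace of $\cV$ of dimension $1+\dim\cS$, since $[\Theta]_-\ne0$. For nonderogatory $\Lam_f$, all updates are basic if and only if $\cF=\K$.
\item[(iii)] For $p=0$ one can take $N=I$. Then $(Y,\Omega)$ is a standard pair of $P$, and (\ref{eq:Gamma}) becomes the system of linear conditions on the parameter matrix in \cite[Theorem 2.2]{ZYL}.
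\item[(iv)] A $\st$-skew-Hamiltonian/Hamiltonian pencil becomes $\st$-even on left multiplication by $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, with the same invariant pairs. So the results also apply to this class.
\end{itemize}
\end{remark}

\section{Updates for generic polynomials}\label{sec:generic}

We call $\PP$ \emph{admissible} if it contains a polynomial with $dn$ distinct nonzero finite eigenvalues. Diagonal polynomials show that this holds if $\st=*$, in the symmetric case, and in the $T$-even case with $d$ even. Direct sums of blocks $\left[\begin{smallmatrix}0&q(\lam)\\ \ep_2q(-\lam)&0\end{smallmatrix}\right]$ show it for the $T$-even and $T$-odd cases with $n$ even. The remaining classes are not admissible, because either $\det P$ is a square, or $A_0$ or $A_d$ is skew-symmetric of odd order.

In this section $\PP$ is admissible, and $\PP^\circ$ is the set of its members with $dn$ distinct nonzero finite eigenvalues. Near a point of $\PP^\circ$, the eigenpairs $(\lam_i,x_i)$, $i=1,\dots,dn$, can be chosen as holomorphic functions of the unstructured coefficients. For an index set $J$, let $(X_J,\Lam_J)$ be the invariant pair formed by the eigenpairs with $i\in J$, and put
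\[
\ev_J(B)=\big(B(\lam_i)x_i\big)_{i\in J},\qquad B\in\C^{n\times n}[\lam].
\]

\begin{definition}\label{def:generic}
A polynomial $P\in\PP^\circ$ is \emph{generic} if, for all $J$ and $l$, the ranks of $O_l(X_J,\Lam_J)$ and of the restriction $\ev_J|_\PP$ are constant on a neighbourhood of $P$ in $\PP$.
\end{definition}

Only $l\le d$ matters here. The complement of $\PP^\circ$ is a proper algebraic set. On a ball in $\PP^\circ$, each of the finitely many ranks is maximal outside the zero set of a nonzero analytic minor. So the generic polynomials form an open set whose complement has measure zero. If $\st=T$, the minors are holomorphic, and hence almost all \emph{real} members of $\PP$ are generic as well.

The spectral symmetry defines an involution $i\mapsto i'$ by $\lam_{i'}=\eta\lam_i^\st$. It is locally constant on $\PP^\circ$. We call $J$ \emph{closed} if it is invariant under this involution. For a nonempty closed $J$ we take $(X_J,\Lam_J)$ as the fixed pair, and the other eigenpairs as the change pair. Then $(a)$ holds, formula (\ref{eq:allf}) applies, $\cV=\ker\ev_J|_\PP$, and
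\begin{equation}\label{eq:kill}
U^\sh(\lam_i)x_i=0\qquad(i\in J).
\end{equation}
Let $\PP_\infty$ be the space of structured polynomials of arbitrary degree, and put
\[
\kappa=\begin{cases}2n-1&\text{if }\st=*,\\ n&\text{in the symmetric case},\\ n-\tfrac12&\text{in the $T$-even and $T$-odd cases}.\end{cases}
\]
We call a closed set $J$ \emph{dependent} if $\ev_J(\PP)\ne\ev_J(\PP_\infty)$.

\begin{lemma}\label{lem:count}
Let $P\in\PP^\circ$ and let $J$ be nonempty and closed.
\begin{itemize}
\item[(i)] $\dim\ev_J(\PP_\infty)=\kappa|J|$.
\item[(ii)] For each $i$, the vectors $B(\lam_i)x_i$ with $B\in\PP$ span $\C^n$ over $\C$.
\item[(iii)] If $J$ is dependent, then $2\min_i\mu_i\le d-2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The values $B_i=B(\lam_i)$ of $B\in\PP_\infty$ satisfy $B_{i'}=\ep_2B_i^\st$. All such values occur: interpolate them by any polynomial $B$ and pass to $(B+\ep_2B^\sh)/2$. So the orbits of the involution contribute separately.

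If $i\ne i'$, then $B_i$ is arbitrary, and the pairs $(B_ix_i,\,x_{i'}^\st B_i)$ form a complex space of dimension $2n-1$. Its dimension over $\K$ is $2\kappa$. If $i=i'$ and $\st=*$, then $B_i$ ranges over the Hermitian or the skew-Hermitian matrices, and $B_ix_i$ fills a real hyperplane of $\C^n$. If $i=i'$ and $\st=T$, then $\eta=1$ because $\lam_i\ne0$. The structure is then symmetric, and $B_ix_i$ fills $\C^n$.

(ii) If $\st=*$, every polynomial of degree at most $d$ lies in $\PP+\ii\PP$. If $\st=T$, the coefficient of $\lam^0$ or of $\lam^1$ can be any symmetric matrix, and $\lam_i\ne0$.

(iii) Suppose that $\mu_i+\mu_j\ge d-1$ for all $i,j$. Then $\cD$ contains every strictly proper structured matrix. For $B\in\PP_\infty$, let $R$ be the polynomial part of $U^{-1}BU^{-\sh}$. By Proposition \ref{prop:U},
\[
B-URU^\sh=U[U^{-1}BU^{-\sh}]_-U^\sh\in\PP .
\]
By (\ref{eq:kill}), this polynomial has the same image under $\ev_J$ as $B$. So $J$ is not dependent.
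\end{proof}

The next lemma is the main step. We differentiate the parametrization of Theorem \ref{thm:main} at a point of constant rank. Arguments of this type are familiar from Terracini's lemma and from generic rigidity \cite{Connelly}.

\begin{lemma}\label{lem:key}
Let $P$ be generic and let $J$ be nonempty and closed.
\begin{itemize}
\item[(i)] $|\mu_i-\mu_j|\le1$ for all $i,j$.
\item[(ii)] For every $f\in\cF$, the space $\ev_J(\PP)$ is invariant under $(y_i)_{i\in J}\mapsto(f(\lam_i)y_i)_{i\in J}$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficient vector of the $i$th row of $N$ lies in the left kernel of $O_{\mu_i+1}(X_c,\Lam_c)$, a matrix of locally constant rank. Hence $N$ extends to an analytic family $N_{P'}$, for $P'\in\PP$ near $P$, whose $i$th row has degree at most $\mu_i$ and vanishes on the change pair of $P'$.

Let $\cE$ be the space of $E\in\C^{n\times n}[\lam]$ with $\deg E_{ij}\le\mu_i-\mu_j$. Then
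\begin{equation}\label{eq:dimE}
\dim_\C\cE=n^2+\sum_{i<j}\max\{0,|\mu_i-\mu_j|-1\}.
\end{equation}
For $(Q,E)\in\PP\times\cE$ and small real $t$, put
\[
P_t=P+tQ,\qquad N_t=(I+tE)N_{P_t}.
\]
The polynomial $N_t$ is row reduced with row degrees $\mu_i$ and vanishes on the change pair of $P_t$. Since $\dim_\C\cR(N_t)=p$, it is an annihilator of that pair. Define $U_t$ and $\Theta_t$ by (\ref{eq:UTheta}). Their Laurent coefficients are analytic in $t$, and the spaces $\cD$ and $\cS$ do not depend on $t$. A dot will denote the derivative at $t=0$.

From $\Theta_t=N_tU_t^{-\sh}\in\cD$ we get $\dot\Theta\in\cD$ and
\[
\Phi(Q,E):=U\dot\Theta U^\sh=U\dot N-\ep_2N^\sh\dot U^\sh .
\]
The right side is a polynomial. By Proposition \ref{prop:U}, $\Phi$ is therefore a real linear map $\PP\times\cE\to\PP$.

Suppose that $\Phi(Q,E)=0$. Then $\dot\Theta=0$, that is,
\[
C:=N^{-1}\dot N=U^{-\sh}\dot U^\sh .
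\]
The first expression is proper, because $N$ is row reduced and the $i$th row of $\dot N$ has degree at most $\mu_i$. Its poles lie in $\sigma(\Lam_c)$. The finite poles of the second expression lie in the disjoint set $\sigma(\Lam_f)$. So $C$ is constant. It determines $Q=\dot UN+U\dot N=C^\st P+PC$, and then it determines $E$ through $NC=EN+\frac{d}{dt}N_{P_t}\big|_{t=0}$. Hence $\dim_\R\ker\Phi\le2n^2$, and
\[
\dim_\R\PP+2\dim_\C\cE-2n^2\le\rank_\R\Phi\le\dim_\R\PP .
\]
Together with (\ref{eq:dimE}), this proves (i) and shows that $\Phi$ is onto.

Now let $f\in\cF$ and $B\in\PP$. Choose $(Q,E)$ with $U\dot\Theta U^\sh=B$. Let $\cV_t$ and $\cF_t$ be the spaces belonging to $P_t$ and $N_t$. By Theorem \ref{thm:main} and genericity, $\dim\cF_t=\dim\cV_t-\dim\cS$ is constant. Also, $\cF_t$ is defined by finitely many linear equations with coefficients analytic in $t$. So there is an analytic curve $f_t\in\cF_t$ with $f_0=f$. Differentiating $[f_t\Theta_t]_-\in\cD$ gives
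\[
\Psi:=\dot f\Theta+f\dot\Theta-R\in\cD
\]
for some polynomial $R$. Thus $B':=U\Psi U^\sh=\dot fP+fB-URU^\sh$ is a polynomial, and it lies in $\PP$. By (\ref{eq:kill}), $B'(\lam_i)x_i=f(\lam_i)B(\lam_i)x_i$ for all $i\in J$. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:generic}
Let $\PP$ be admissible and let $P\in\PP$ be generic. Let the fixed pair consist of any closed set of $k\ge1$ eigenpairs, and put $p=dn-k$. Then each $\mu_i$ equals $\lfloor p/n\rfloor$ or $\lceil p/n\rceil$, so that $\dim\cS$ depends only on $\PP$ and $p$, and
\begin{equation}\label{eq:dim}
\dim\cV=\max\{\,1+\dim\cS,\ \dim\PP-\kappa k\,\}.
\end{equation}
In particular, all no spillover updates are basic if and only if $\dim\PP-\kappa k\le1+\dim\cS$.
\end{theorem}

\begin{proof}
The statement on the $\mu_i$ is Lemma \ref{lem:key}(i). By Remark \ref{rem:main}(ii) and Lemma \ref{lem:count}(i), both numbers in (\ref{eq:dim}) are lower bounds for $\dim\cV$. The second is attained if the fixed set is not dependent. It therefore suffices to show that $\cF=\K$ for every dependent set.

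Let $J$ be a smallest counterexample, and take a nonconstant $f\in\cF$. Since $\deg f<|J|$, the values $f(\lam_i)$, $i\in J$, are not all equal. They satisfy $f(\lam_{i'})=f(\lam_i)^\st$. Fix one value $z$ and consider the closed sets
\[
J_1=\{i\in J: f(\lam_i)\in\{z,z^\st\}\},\qquad J_2=J\setminus J_1 .
\]

\emph{Case 1: $J_2\ne\emptyset$.} Lagrange interpolation gives a polynomial $g$ with coefficients in $\K$ such that $g(f(\lam_i))$ is $1$ on $J_1$ and $0$ on $J_2$. By Lemma \ref{lem:key}(ii), $\ev_J(\PP)$ is invariant under the corresponding coordinate projection. Hence
\begin{equation}\label{eq:split}
\ev_J(\PP)=\ev_{J_1}(\PP)\oplus\ev_{J_2}(\PP).
\end{equation}
By Lemma \ref{lem:count}(i), one of the two sets is dependent. After renaming, let it be $J_1$, and let $\cV_1,U_1,\cS_1$ belong to this fixed set. By minimality of $J$, every $B\in\cV_1$ has the form $cP+U_1SU_1^\sh$ with $S\in\cS_1$.

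Let $\mu_r$ be the smallest row degree belonging to $J_1$. Lemmas \ref{lem:count}(iii) and \ref{lem:key}(i) give $\mu_r+\mu_j\le d-1$ for all $j$. So row $r$ of every $S\in\cS_1$ is zero. Take $l\in J_2$. For $B\in\cV_1$, the vector
\[
B(\lam_l)x_l=U_1(\lam_l)S(\lam_l)U_1^\sh(\lam_l)x_l
\]
lies in the span of $n-1$ fixed columns of $U_1(\lam_l)$. But by (\ref{eq:split}), the vectors $B(\lam_l)x_l$ with $B\in\cV_1$ are the same as those with $B\in\PP$. This contradicts Lemma \ref{lem:count}(ii).

\emph{Case 2: $J_2=\emptyset$.} Then $\st=*$ and $z$ is not real. Replacing $f$ by $(f-\operatorname{Re}z)/\operatorname{Im}z$, we may assume that its values are $\pm\ii$. The level sets $J_+$ and $J_-$ are exchanged by the involution. So $|J_\pm|\le mn$, where $m=\lceil d/2\rceil$.

We claim that both matrices $O_m(X_{J_\pm},\Lam_{J_\pm})$ have full column rank. If one does not, then by genericity its maximal minors vanish near $P$ in $\PP$. They are holomorphic, and $\PP$ is a real form of the space of all polynomials of degree at most $d$. So they vanish for all unstructured polynomials near $P$. By (\ref{eq:coeff}), every small perturbation of the eigenpairs is realized by such a polynomial. Hence the minors vanish identically as polynomials in the $\lam_i$ and $x_i$. This is false: for $\lam_i=t_i^n$ and $x_i=(1,t_i,\dots,t_i^{n-1})^T$ with distinct $t_i$, the matrix is a Vandermonde matrix of full column rank.

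By Proposition \ref{prop:ann}, the pairs $(X_{J_\pm},\Lam_{J_\pm})$ have annihilators $N_\pm$ of degree at most $m$. Let $B\in\PP_\infty$, and let $R$ be the polynomial part of $N_-^{-\sh}BN_+^{-1}$. The polynomial
\[
C=B-N_-^\sh RN_+=N_-^\sh\,[N_-^{-\sh}BN_+^{-1}]_-\,N_+
\]
has degree at most $2m-1\le d$. Write $C=B_1+\ii B_2$ with $B_1,B_2\in\PP$. Then $B_1-\ii B_2=\ep_2C^\sh=B-\ep_2N_+^\sh R^\sh N_-$. Evaluating the first identity on $J_+$ and the second on $J_-$, we obtain
\[
B(\lam_i)x_i=B_1(\lam_i)x_i+f(\lam_i)B_2(\lam_i)x_i\qquad(i\in J).
\]
By Lemma \ref{lem:key}(ii), $\ev_J(B)\in\ev_J(\PP)$. So $J$ is not dependent, a contradiction.
\end{proof}

\begin{remark}
Let $\st=T$, let $P$ be real, and let the fixed spectrum also be closed under conjugation. Then $\cV$ is closed under conjugation, and (\ref{eq:dim}) is the real dimension of the space of real updates. Positive definiteness is an open condition, so the theorem applies, for example, to almost every real symmetric quadratic model with positive definite mass and stiffness matrices.
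\end{remark}

\section{Updates for special degrees}\label{sec:special}

\subsection{The pencil case}

For $d=1$, Problem (P2) can be solved in closed form, without genericity. We call $G$ a \emph{Gramian for} $\Lam$ if the pencil $G(\lam I-\Lam)$ is structured, that is, if $G^\st=\ep_1G$ and $G\Lam=\eta\Lam^\st G$.

We use the following consequence of the classical canonical forms \cite{GLR,Thompson}. A complex matrix $\Lam$ has a nonsingular Gramian if and only if it satisfies:
\begin{itemize}
\item[(J)] $\Lam$ is similar to $\eta\Lam^\st$. In addition, each of the following Jordan blocks occurs an even number of times: every block for $(T,-1,-1)$, every nilpotent block of odd size for $(T,-1,1)$, and every nilpotent block of even size for $(T,1,-1)$.
\end{itemize}

\begin{theorem}\label{thm:pencil}
Let $L(\lam)=\lam M+K$ be a regular structured pencil with complementary invariant pairs satisfying $X_f^\st MX_c=0$. Then {\rm(P2)} has a regular solution if and only if $X_c^\st MX_a$ is nonsingular and $\Lam_a$ satisfies {\rm(J)}.

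Suppose that $X_c^\st MX_a$ is nonsingular, and put
\[
W^\st=(X_c^\st MX_a)^{-1}X_c^\st M,\qquad \Pi=I-X_aW^\st,\qquad A=-M^{-1}K .
\]
Then the solutions of {\rm(P2)} are exactly the pencils
\begin{equation}\label{eq:pencil}
\widetilde L=WG_a(\lam I-\Lam_a)W^\st+\Pi^\st LH\Pi+\Pi^\st LEW^\st+WE^\st L\Pi,
\end{equation}
where $G_a$ is a Gramian for $\Lam_a$, and $H\in\C^{n\times n}$, $E\in\C^{n\times p}$ satisfy
\[
HA=AH,\qquad H^\st M=MH,\qquad AE=E\Lam_a .
\]
The choice $H=I$, $E=0$ with nonsingular $G_a$ gives a regular solution.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:gram}, the kernel of $X_c^\st M$ is the range of $X_f$. So $X=[X_a\ X_f]$ is nonsingular exactly when $X_c^\st MX_a$ is. Assume this. Then $W^\st X=[I\ \ 0]$ and $\Pi X=[0\ \ X_f]$.

Put $\Lam=\diag(\Lam_a,\Lam_f)$. A pencil $\widetilde L$ solves (P2) if and only if $X^\st\widetilde LX=\widetilde G(\lam I-\Lam)$ with a Gramian $\widetilde G$ for $\Lam$. It is regular if and only if $\widetilde G$ is nonsingular.

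The conditions on $H$ imply $H^\st L=LH$, so (\ref{eq:pencil}) is structured. Each of its four terms vanishes on both pairs. Thus it is a solution, with
\[
\widetilde G=\begin{bmatrix}G_a&E^\st MX_f\\ X_f^\st ME&X_f^\st MHX_f\end{bmatrix}.
\]
Conversely, any Gramian $\widetilde G=[\widetilde G_{ij}]$ for $\Lam$ is obtained from
\[
G_a=\widetilde G_{11},\qquad E=X_fG_{ff}^{-1}\widetilde G_{21},\qquad H=X_fG_{ff}^{-1}\widetilde G_{22}G_{ff}^{-1}X_f^\st M .
\]
Indeed, $\Lam_fG_{ff}^{-1}=\eta G_{ff}^{-1}\Lam_f^\st$. This gives $AE=E\Lam_a$ and shows that $G_{ff}^{-1}\widetilde G_{22}$ commutes with $\Lam_f$. As $HX_c=0$ and $HX_f=X_fG_{ff}^{-1}\widetilde G_{22}$, we get $HA=AH$. The identity $H^\st M=MH$ follows from the symmetries of $M$, $G_{ff}$ and $\widetilde G_{22}$.

For $H=I$ and $E=0$ we have $\widetilde G=\diag(G_a,G_{ff})$. So (J) for $\Lam_a$ gives a regular solution. If a regular solution exists, then both $\Lam$ and $\Lam_f$ satisfy (J). Subtracting the numbers of Jordan blocks shows that $\Lam_a$ does too.
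\end{proof}

\begin{remark}[Recovery of the updates in \cite{ADGK}]
Take $X_a=X_c$, $H=I$, $E=0$ and $G_a=G_{cc}+\hat M$. Then $W=MX_cG_{cc}^{-1}$ and $L=WG_{cc}(\lam I-\Lam_c)W^\st+\Pi^\st L\Pi$. Hence
\[
\widetilde L-L=W(\lam\hat M+\hat K)W^\st,\qquad \hat M\Lam_a+\hat K=G_{cc}(\Lam_c-\Lam_a).
\]
These are the structured updates of \cite[Theorem 5.1]{ADGK}. For general $X_a$ and $\st=*$, the choice $H=I$, $E=0$ gives a positive definite mass matrix whenever $M$ and $G_a$ are positive definite.
\end{remark}

\begin{example}
Let $L=\lam I_2-\diag(1,2)$. We replace the eigenpair $(1,e_1)$ by $(3,e_1+e_2)$ and keep $(2,e_2)$. The deflating subspace changes, so \cite[Theorem 5.1]{ADGK} does not apply. Formula (\ref{eq:pencil}) with $G_a=1$, $H=I$, $E=0$ gives
\[
\widetilde L=\lam\begin{bmatrix}2&-1\\-1&1\end{bmatrix}-\begin{bmatrix}5&-2\\-2&2\end{bmatrix}.
\]
\end{example}

\subsection{The generic quadratic case}

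Let $P=\lam^2M+\lam D+K$ and $1\le p<n$. Put $s=n-p$ and
\[
V(\lam)=P(\lam)X_c(\lam I-\Lam_c)^{-1}=\lam MX_c+MX_c\Lam_c+DX_c .
\]
Define $\delta$ by the following table.
\begin{center}
\begin{tabular}{c|cccc}
structure & symmetric & $\st=*$ & $T$-even & $T$-odd\\ \hline
$\delta$ & $n-s(s-1)/2$ & $n-s(s-1)$ & $(n-s(s-2))/2$ & $(n-s^2)/2$
\end{tabular}
\end{center}
In all four cases $\delta\le1$ if $p\le n-1-\sqrt{2n}$.

\begin{theorem}\label{thm:quad}
In the situation of Theorem \ref{thm:generic}, let $d=2$ and $1\le p<n$.
\begin{itemize}
\item[(i)] The polynomials
\begin{equation}\label{eq:quad}
cP+VSV^\sh,\qquad c\in\K,\quad S=\ep_2S^\st\in\C^{p\times p},
\end{equation}
form a subspace of $\cV$ of codimension $\max\{0,\delta-1\}$.
\item[(ii)] Let $\delta\le1$ and $\sigma(\Lam_a)\cap\sigma(\Lam_f)=\emptyset$. Then {\rm(P2)} has a regular solution if and only if $X_a=X_cZ$ for a nonsingular $Z$ and there is an $S=\ep_2S^\st$ such that $I+\ep_1SX_c^\st MX_c$ is nonsingular and
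\begin{equation}\label{eq:S}
S\big(\ep_1X_c^\st MX_c\Lam+\ep_2\Lam_c^\st X_c^\st MX_c+\ep_1X_c^\st DX_c\big)=\Lam_c-\Lam,\qquad \Lam:=Z\Lam_aZ^{-1}.
\end{equation}
The regular solutions are exactly the polynomials $c(P+VSV^\sh)$ with such an $S$ and $c\in\K\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:generic}, $\mu_i\le1$ for all $i$. If $X_c\xi=0$, then $NX_c(\lam I-\Lam_c)^{-1}\xi$ is a strictly proper polynomial, so $\xi=0$. Thus we can complete $X_c$ to a nonsingular matrix $[X_c\ X_0]$ and choose the annihilator
\[
N=\diag(\lam I-\Lam_c,\ I_s)\,[X_c\ X_0]^{-1}.
\]
Then $U=[V\ \ PX_0]$, and $\cS$ consists of the constant matrices $\diag(S,0)$ with $S=\ep_2S^\st$. So (\ref{eq:quad}) is the space of basic updates. In the order of the table, $(\dim\PP,\dim\cS)$ equals
\[
\Big(\tfrac{3n(n+1)}2,\tfrac{p(p+1)}2\Big),\quad(3n^2,p^2),\quad
\Big(\tfrac{3n^2+n}2,\tfrac{p(p+1)}2\Big),\quad\Big(\tfrac{3n^2-n}2,\tfrac{p(p-1)}2\Big).
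\]
With $k=n+s$ we obtain $\dim\PP-\kappa k-\dim\cS=\delta$. Now apply (\ref{eq:dim}).

(ii) By (i), a regular solution has the form (\ref{eq:quad}). Here $c\ne0$ because $p<n$, so we may scale to $\widetilde P=P+VSV^\sh$. Its leading coefficient $M(I+\ep_1X_cSX_c^\st M)$ is nonsingular by (\ref{eq:coeff}). This is equivalent to the nonsingularity of $C=I+\ep_1SX_c^\st MX_c$.

For any $S=\ep_2S^\st$ with $C$ nonsingular, define $\Lam'$ by
\[
\lam I-\Lam_c+SV^\sh X_c=C(\lam I-\Lam').
\]
Equation (\ref{eq:S}) says precisely that $\Lam'=\Lam$. We have $\widetilde PX_c=VC(\lam I-\Lam')$, so $(X_c,\Lam')$ is an invariant pair of $\widetilde P$. From $\widetilde P=P\,(I+X_c(\lam I-\Lam_c)^{-1}SV^\sh)$ we see that $\det\widetilde P$ is a nonzero constant multiple of $\det(\lam I-\Lam')\det(\lam I-\Lam_f)$.

If $\widetilde P$ solves (P2), it follows that $\sigma(\Lam')=\sigma(\Lam_a)$. The elements of $\cR(\widetilde P)=\cR(X_a,\Lam_a)\oplus\cR_f$ without poles in $\sigma(\Lam_f)$ form the first summand. Hence $\cR(X_c,\Lam')=\cR(X_a,\Lam_a)$, which gives $X_a=X_cZ$ and $\Lam'=Z\Lam_aZ^{-1}$ with $Z$ nonsingular. Conversely, these two equations make $(X_a,\Lam_a)$ an invariant pair of $\widetilde P$. As the spectra are disjoint, it is complementary to the fixed pair by Proposition \ref{prop:models}(iii).
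\end{proof}

\begin{remark}
Updates of the form $P+VSV^\sh$ are not new: they are of the low rank type constructed in \cite{CLX,CCL,KuoDatta,GA2}. Theorem \ref{thm:quad} determines when there are no others, up to scaling. In the symmetric case, $\delta$ vanishes at the threshold of \cite{CKLX}.
\end{remark}

\begin{example}
For a generic symmetric model with $n=100$, formula (\ref{eq:quad}) gives all no spillover updates if $p\le85$. For $p=86$ we have $\delta=9$, and it misses eight dimensions.
\end{example}

\subsection{The generic case of degree at least three}

\begin{theorem}\label{thm:rigid}
In the situation of Theorem \ref{thm:generic}, let $d\ge3$ and $p\le n-2$. Then $\cV=\K P$. Thus no regular structured update that retains the fixed eigenpairs changes any eigenvalue or eigenvector. For symmetric cubics with $n\ge2$ the bound is sharp: if $p=n-1$, then $\dim\cV=n$.
\end{theorem}

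\begin{proof}
We have $\mu_i\le1$, so $\cS=\{0\}$. Also $n\ge2$ and $k\ge(d-1)n+2$. Put $b=(d-3)n(n-1)\ge0$. The dimension of $\PP$ is $(d+1)n(n+1)/2$ in the symmetric case, $(d+1)n^2$ if $\st=*$, and at most $((d+1)n^2+n)/2$ in the $T$-even and $T$-odd cases. In these three cases, $\dim\PP-\kappa k$ is at most
\[
-b/2,\qquad -b-2(n-1),\qquad -(b+n-2)/2,
\]
respectively. None of these is positive, so (\ref{eq:dim}) gives $\dim\cV=1$. For symmetric cubics with $p=n-1$ we still have $\cS=\{0\}$, and $\dim\PP-\kappa k=2n(n+1)-n(2n+1)=n$.
\end{proof}

\begin{example}
Genericity cannot be omitted from Theorem \ref{thm:rigid}. In a diagonal symmetric polynomial of any degree with distinct eigenvalues, one root of one diagonal entry can be moved while all other eigenpairs stay fixed. Such exceptional polynomials are still covered by Theorem \ref{thm:main}.
\end{example}

\medskip\noindent{\bf Conclusion.} For a regular structured polynomial with complementary orthogonal invariant pairs, we have parametrized all no spillover updates in terms of the polynomial and the change pair. For generic polynomials in the admissible classes we have also counted them. When $p$ is small compared with $n$, the outcome for a generic model depends on the degree. A pencil allows both new eigenvalues and a new deflating subspace. A quadratic polynomial allows only the updates (\ref{eq:quad}). In higher degree only scaling remains. Singular leading coefficients, sparsity constraints, and the description of all definiteness preserving updates are not treated here.

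\end{document}
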